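\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{Exact batch delays in exhaustive polling on a circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a server who travels around a circle and serves every customer she meets. Batches of customers arrive in a Poisson stream, with load $\rho<1$. The locations and service times within a batch may be arbitrarily dependent, provided that the locations are distinct and continuously distributed. We derive the Laplace-Stieltjes transforms of the batch sojourn time and the time to delivery in terms of a scalar Volterra equation. If the work in a batch has a finite second moment, we obtain explicit means and heavy-traffic limit distributions. If, moreover, locations and service times are i.i.d.\ and independent of each other and of the batch size, we solve the integral equation that Engels, Adan, Boxma and Resing treated by iteration, and find the mean batch sojourn time in closed form. In that model the mean is largest for uniform locations, no location density reduces it by more than a fraction $(1-\rho)^2/2$, and the organ-pipe arrangement minimises it among all rearrangements of a given density.
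\end{abstract}

\section{Introduction}
In a polling system one server divides her time over customers at several locations, and needs time to move between them. When there are very many locations, it is convenient to replace them by a circle. A milkrun order picking system is an example: a picker repeats a fixed tour of a warehouse and collects the requested items that she passes. An order is then a batch of customers, and the storage policy determines their locations. The relevant delays are the \emph{batch sojourn time} $S^B$, which ends when the last item of the order has been picked, and the \emph{time to delivery} $D$, which ends at the next visit to the depot.

Polling on a circle goes back to Fuhrmann and Cooper (1985) and Coffman and Gilbert (1986). For single arrivals at uniform locations, Kroese and Schmidt (1992) characterise the Laplace functional of the waiting customers, and Kroese (1997) obtains a gamma limit for their number in heavy traffic. Eliazar (2003, 2005) studies a continuous model with L\'evy input and derives it as a limit of gated polling systems.

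For finitely many queues, simultaneous batch arrivals are treated by Levy and Sidi (1991), and in heavy traffic by Van der Mei (2001). Van der Gaast et al.\ (2017) find the Laplace-Stieltjes transform (LST) of the batch sojourn time in that setting, in terms of the joint generating functions of all queue lengths. On the circle, Engels et al.\ (2023) compute the mean batch delays for independent uniform locations.

The closest work is Engels et al.\ (2025), where the independent locations have a general density $\pi$. Under exhaustive service, their Theorems 9 and 10 express $\E[S^B]$ and $\E[D]$ through a function $f_K$ of two variables. This function is defined by an integral equation, which they solve by iteration unless $\pi$ is uniform or customers arrive singly. They obtain distributions only for globally gated service. They observe numerically that $\pi$ has little effect, and they name dependent locations and asymmetric service times as topics for further research.

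We improve on their results for exhaustive service in four ways.
\begin{enumerate}
\item[(i)] We find the LSTs of $S^B$ and $D$ for every $\rho<1$, in terms of a scalar Volterra equation (Theorem \ref{thm:lst}). Any joint law of the locations and service times in a batch is allowed, as long as the locations are distinct and continuously distributed.
\item[(ii)] In the model of Engels et al.\ (2025), with finite second moments, we solve the equation for $f_K$ (Proposition \ref{prop:fK}). We give $\E[S^B]$ in closed form and $\E[D]$ as the integral of an explicit series (Theorems \ref{thm:S} and \ref{thm:D}).
\item[(iii)] For general batches whose work has a finite second moment, we give explicit means (Corollary \ref{cor:means}) and the heavy-traffic limit distributions (Theorem \ref{thm:HT}).
\item[(iv)] In the setting of (ii), we determine the exact range of $\E[S^B]$ over all densities $\pi$, and an arrangement of a given demand profile that minimises it (Theorem \ref{thm:storage}).
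\end{enumerate}
Our main object is the time that the server spends at each point of the unrolled circle. The underlying branching structure is classical (Resing, 1993), and martingales have been applied to polling with dependent inputs by Boxma et al.\ (2011). Two observations make the results explicit. First, the average over the arrival instant of a batch reduces to a finite sum of transforms of passage times. Second, the linearised Volterra equation has an elementary solution, which obeys a useful product identity.

Section \ref{sec:model} defines the model, and Section \ref{sec:occ} analyses the occupation time of the server. The transforms follow in Section \ref{sec:lst}. Section \ref{sec:eq} solves the integral equation, and Sections \ref{sec:S} and \ref{sec:D} give the two means, with proofs in Appendices \ref{app:S} and \ref{app:D}. Heavy traffic and storage policies are the subjects of Sections \ref{sec:HT} and \ref{sec:storage}.

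\section{Model description}\label{sec:model}
The circle is $[0,1)$, with the depot at $0$. The server moves clockwise at speed $1/\alpha$, where $\alpha>0$, and stops to serve each customer she reaches. Batches arrive according to a Poisson process of rate $\lambda$. They are independent copies of a random collection $W=\{(X_j,B_j):1\le j\le K\}$ of $K\ge1$ locations and positive service times. We assume that the locations in a batch are distinct, and that any fixed point is among them with probability zero. The work in a batch is $Y=\sum_{j=1}^K B_j$, and throughout $\rho:=\lambda\E[Y]\in(0,1)$. The spread of the load is described by the continuous distribution function
\[
\Pi(x)=\frac1{\E[Y]}\,\E\Big[\sum_{j=1}^K B_j\one\{X_j\le x\}\Big].
\]
We call this the \emph{general model}. The \emph{i.i.d.\ model} is the special case of Engels et al.\ (2025). There $K$, the locations and the service times are all independent, $K$ has generating function $\tilde K$, the locations have density $\pi$, and the service times are copies of a variable $B$ with LST $\phi_B$. In that case $\Pi$ has density $\pi$.

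We unroll the circle onto $\R$, so that the position $P_t$ of the server is continuous and non-decreasing. Cycle $n$ is the period in which $n<P_t\le n+1$. Set $\Pi(x+1)=\Pi(x)+1$. Label the customers of a batch so that $0<X_1<\dots<X_K<1$, and put $X_{j+K}=X_j+1$ and $B_{j+K}=B_j$ for $j\in\mathbb Z$. A batch that finds the server at $u$ is served at the points $X_j\in(u,u+1]$. For bounded Borel $h\ge0$ we therefore define
\begin{gather*}
W_u(h)=\sum_{j:\,u<X_j\le u+1}B_jh(X_j),\\
\Psi h(u)=\lambda\E\big[1-e^{-W_u(h)}\big],\qquad Ah(u)=\lambda\E[W_u(h)]=\rho\int_u^{u+1}h\,\dx\Pi .
\end{gather*}
Integrals without limits are over $\R$. By Fubini's theorem, every locally finite measure $\nu$ of period $1$ satisfies
\begin{equation}\label{eq:fubini}
\int Ah\,\dx\nu=\rho\,\nu(0,1]\int h\,\dx\Pi .
\end{equation}
Finally, let $c=\alpha/(1-\rho)$ and $m(\dx x)=\alpha\,\dx x+\rho c\,\Pi(\dx x)$, so that $m(0,1]=c$. We shall see that $c$ is the mean cycle time.

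\section{Occupation time of the server}\label{sec:occ}
Let $T(I)=\int_0^\infty\one\{P_t\in I\}\dx t$ be the time that the server spends in $I\subset\R$. In this section we find the Laplace functional of $T$, and use it to construct the steady state.

\subsection{A Volterra equation}
Let $\theta\ge0$ be a bounded Borel function that vanishes on some half-line $(b,\infty)$, and consider
\begin{equation}\label{eq:volterra}
h=\theta+\Psi h .
\end{equation}
Since $|\Psi h-\Psi h'|\le A|h-h'|$, the right-hand side is a contraction with constant $\rho$ in the supremum norm. So \eqref{eq:volterra} has exactly one bounded solution $h\ge0$. Iterating from $0$ shows that it vanishes on $(b,\infty)$ and that $h\le R\theta$, where $R=\sum_{k\ge0}A^k$.

Let $Z_t$ be the measure on $[P_t,P_t+1)$ that puts the remaining service time of each customer at that customer's position, and let
\[
V_t(h)=\int h\,\dx Z_t+\alpha\int_{P_t}^\infty h(x)\,\dx x .
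\]

\begin{proposition}\label{prop:laplace}
Let $h$ solve \eqref{eq:volterra}. For any fixed initial state with finitely many customers,
\[
\E\Big[\exp\Big(-\int\theta\,\dx T\Big)\Big]=e^{-V_0(h)}.
\]
\end{proposition}
\begin{proof}
Between arrivals $V_t(h)$ decreases at rate $h(P_t)$. Indeed, during a service $Z_t$ loses mass at $P_t$ at unit rate, and during travel $\dx P_t=\dx t/\alpha$. An arriving batch increases $V_t(h)$ by $W_{P_t}(h)$. Hence
\[
\Xi_t=\exp\Big(-\int_0^t\theta(P_s)\dx s-V_t(h)\Big)
\]
has drift $\Xi_t\cdot(h-\theta)(P_t)$ between arrivals, and its jumps have compensator $-\Xi_t\Psi h(P_t)\dx t$. By \eqref{eq:volterra} these cancel, so $\Xi$ is a bounded martingale.

The work that arrives in $[0,t]$ is $\rho t+o(t)$ almost surely. The server therefore travels for a time at least $(1-\rho)t+o(t)$, and $P_t\to\infty$. Thus $V_t(h)=0$ eventually, and the claim is $\E[\Xi_\infty]=\Xi_0$.
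\end{proof}

For $\omega>0$ and $a\le b$, write $h_b$ and $h_{a,b}$ for the solutions with $\theta=\omega\one_{(-\infty,b]}$ and $\theta=\omega\one_{(a,b]}$, respectively. Define
\begin{equation}\label{eq:Phi}
\Phi(a,b)=\exp\Big(-\alpha\int h_{a,b}(u)\,\dx u\Big).
\end{equation}

The linear versions of these equations can be solved. Let $r(z)=0$ for $z<0$ and
\begin{equation}\label{eq:r}
r(z)=\sum_{k=0}^{\lfloor z\rfloor}\frac{(-\rho(z-k))^k}{k!}\,e^{\rho(z-k)},\qquad z\ge0 .
\end{equation}
The function $(1-\rho)r$ is Erlang's waiting time distribution for the M/D/1 queue. Note that $r$ is continuous on $[0,\infty)$, that $r(z)=e^{\rho z}$ on $[0,1]$, and that
\begin{equation}\label{eq:rprime}
r'(z)=\rho[r(z)-r(z-1)],\qquad z>0,\ z\ne1 .
\end{equation}
Hence $r(z)=1+\rho\int_{z-1}^zr(y)\dx y$ for $z\ge0$, which also gives $|r|\le1/(1-\rho)$. The substitution $z=\Pi(b)-\Pi(u)$ now shows that
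\[
r_b(u):=r\big(\Pi(b)-\Pi(u)\big)\one\{u\le b\}=R\one_{(-\infty,b]}(u),\qquad r_{a,b}:=r_b-r_a=R\one_{(a,b]} .
\]
As $A^k\one_{(a,b]}\le\rho^k\one_{(a-k,b]}$, the functions $r_{a,b}$ and $h_{a,b}$ decay geometrically at $-\infty$.

\subsection{Steady state}
From here on the system starts empty, with $P_0=0$.

\begin{lemma}\label{lem:moments}
Let $a\le b$. As $\omega\downarrow0$, we have $h_b/\omega\to r_b$ and $h_{a,b}/\omega\to r_{a,b}$ uniformly. As $n\to\infty$ through the integers,
\begin{equation}\label{eq:limit}
\E\big[e^{-\omega T(a+n,b+n]}\big]\to\Phi(a,b),\qquad \E\big[T(a+n,b+n]\big]\uparrow m(a,b].
\end{equation}
If $\E[Y^2]<\infty$, then $\Phi(a,b)=1-\omega\, m(a,b]+\frac12\omega^2\mu(a,b)+o(\omega^2)$, where
\begin{equation}\label{eq:v}
\mu(a,b)=m(a,b]^2+v(a,b),\qquad v(a,b)=\lambda\int\E\big[W_u(r_{a,b})^2\big]\,m(\dx u)<\infty .
\end{equation}
\end{lemma}
\begin{proof}
Put $\zeta(x)=e^{-x}-1+x$. For a solution $h$ of \eqref{eq:volterra}, let
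\begin{equation}\label{eq:Q}
Q(u)=Ah(u)-\Psi h(u)=\lambda\E[\zeta(W_u(h))].
\end{equation}
Then $h=R\theta-RQ$. For $h_b$ and $h_{a,b}$ we have $0\le Q\le\lambda\E[\zeta(\omega Y/(1-\rho))]=o(\omega)$, which proves the first claim.

By Proposition \ref{prop:laplace} and periodicity, the transform in \eqref{eq:limit} equals $\exp(-\alpha\int_{-n}^\infty h_{a,b}\,\dx u)$. The corresponding mean is therefore $\alpha\int_{-n}^\infty r_{a,b}\,\dx u$. Equation \eqref{eq:fubini} with $\nu=m$ gives $\alpha\int f\dx u=\int(f-Af)\dx m$ for both $f=r_{a,b}$ and $f=h_{a,b}$. Consequently,
\[
\alpha\int r_{a,b}\,\dx u=m(a,b],\qquad -\log\Phi(a,b)=\omega\,m(a,b]-\int Q\,\dx m ,
\]
and \eqref{eq:limit} follows. Lastly, $\omega^{-2}\zeta(W_u(h_{a,b}))$ converges to $\frac12W_u(r_{a,b})^2$ and is bounded by it. The geometric decay of $r_{a,b}$ gives $v(a,b)<\infty$, so the expansion follows by dominated convergence.
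\end{proof}

\begin{lemma}\label{lem:steady}
There is a probability law for $(W,S^B,D)$ with the following property. Let $f$ be a bounded measurable function of a batch and its two delays, and let $\xi_n$ be the sum of $f$ over the batches arriving in cycle $n$. Then the long-run average of $f$ over all batches almost surely equals
\[
\E[f(W,S^B,D)]=\frac1{\lambda c}\lim_{n\to\infty}\E[\xi_n].
\]
\end{lemma}
\begin{proof}
The system regenerates whenever it is empty at the start of a cycle, and all earlier batches have then been delivered. The work present at the start of cycle $n$ is at most $T(n,n+1]-\alpha$. By \eqref{eq:limit} and Markov's inequality, it is at most $2c-\alpha$ with probability at least $1/2$. If in addition nothing arrives in the next $2c$ time units, then cycle $n+1$ starts empty. So each cycle starts with a regeneration with probability at least $\frac12e^{-2\lambda c}$. The renewal process of regenerations, counted in cycles, is therefore aperiodic and positive recurrent.

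The expected number of arrivals in cycle $n$ is $\lambda\E[T(n,n+1]]$, which increases to $\lambda c$. By the discrete renewal theorem, the number of arrivals between two regenerations thus has a finite mean. The same theorem shows that $\E[\xi_n]$ converges to the expected sum of $f$ between two regenerations, divided by the expected number of cycles between them. By the renewal-reward theorem, this is also the almost sure limit of $n^{-1}\sum_{k<n}\xi_k$. Dividing by the result for $f\equiv1$ completes the proof.
\end{proof}

\section{Distribution of the delays}\label{sec:lst}
The customers of a batch cut the circle into $K$ arcs. If the batch finds the server in the arc $(X_j,X_{j+1})$, then its last customer is the one at $X_j+1$. We show that each arc contributes one term to the transform.

\begin{theorem}\label{thm:lst}
In the general model, for $\omega>0$,
\begin{align}
\E\big[e^{-\omega S^B}\,\big|\,W\big]&=\frac1{\omega c}\sum_{j=1}^Ke^{-W_{X_j}(h_{X_j+1})}\big[\Phi(X_{j+1},X_j+1)-\Phi(X_j,X_j+1)\big],\label{eq:lstS}\\
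\E\big[e^{-\omega D}\,\big|\,W\big]&=\frac1{\omega c}\,e^{-W_0(h_1)}\big[\Phi(X_1,1)-\Phi(0,1)\big]\nonumber\\
&\quad+\frac1{\omega c}\sum_{j=1}^Ke^{-W_{X_j}(h_2)}\big[\Phi(X_{j+1}\wedge1,2)-\Phi(X_j,2)\big].\label{eq:lstD}
\end{align}
The unconditional LSTs are the expectations of these expressions under the batch law.
\end{theorem}
\begin{proof}
Let $\tau(x)=T[0,x]$ be the time at which the server leaves $x$. Fix a value $w$ of the batch. Its locations $x_1,\dots,x_k$ divide $(0,1)$ into $k+1$ intervals. Let $(a,a')$ be one of them. If $w$ arrives while $P_t\in(a+n,a'+n)$, then the delay under consideration ends when the server leaves a position $b+n$, where $b\ge a'$ depends only on the interval. For $S^B$, $b$ is the largest $x_j$ in $(a,a+1]$. For $D$, we have $b=1$ on the first interval and $b=2$ on the others.

Apply Proposition \ref{prop:laplace}, with $\theta=\omega\one_{(-\infty,b+n]}$, to the state just after such an arrival at time $t$. The conditional LST of the delay is
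\[
e^{-w_a(h_b)}\,e^{-V_{t-}(h_{b+n})}.
\]
Let $f$ be a bounded function of the batch, and sum $f(W)e^{-\omega\cdot\text{delay}}$ over the arrivals in cycle $n$. By the compensation formula for the marked Poisson process, the expected sum is
\begin{equation}\label{eq:comp}
\lambda\int\mathbb P(W\in\dx w)\,f(w)\sum_{(a,a')}e^{-w_a(h_b)}\;\E\Big[\int_0^\infty\one\{a+n<P_t\le a'+n\}\,e^{-V_t(h_{b+n})}\dx t\Big].
\end{equation}
In the inner expectation $a,a',b$ are constants and no batch is added to the system. The endpoints do not matter, since the server almost surely spends no time at a fixed point.

We now use Proposition \ref{prop:laplace} in the opposite direction. On $\{P_t\le b+n\}$, the factor $e^{-V_t(h_{b+n})}$ is the conditional expectation of $e^{-\omega(\tau(b+n)-t)}$ given the history up to $t$. The inner expectation in \eqref{eq:comp} therefore equals
\[
\E\Big[\int_{\tau(a+n)}^{\tau(a'+n)}e^{-\omega(\tau(b+n)-t)}\dx t\Big]=\frac1\omega\E\Big[e^{-\omega T(a'+n,b+n]}-e^{-\omega T(a+n,b+n]}\Big].
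\]
By \eqref{eq:limit} this tends to $[\Phi(a',b)-\Phi(a,b)]/\omega$. The sum in \eqref{eq:comp} is at most $\E[T(n,n+1]]\le c$, so dominated convergence applies. Lemma \ref{lem:steady} now gives \eqref{eq:lstD}. It also gives \eqref{eq:lstS}, once we shift the interval $(0,x_1)$ by one period and join it to $(x_k,1)$.
\end{proof}

In the i.i.d.\ model, $\pi$ drops out of the Volterra equation. For $d\in[0,\infty]$, let $\eta_d$ be the bounded non-negative function that vanishes on $(-\infty,0]$ and solves
\[
\eta_d(z)=\lambda-\lambda\tilde K\Big(\int_{z-1}^z\phi_B\big(\omega\one_{[0,d)}(y)+\eta_d(y)\big)\dx y\Big).
\]
This is \eqref{eq:volterra} for uniform locations, written for $h-\theta$ and reflected. Put $\chi(z)=\int_0^z\phi_B(\omega+\eta_\infty(y))\dx y$. On $[0,1]$ this function solves $\chi'=\phi_B(\omega+\lambda-\lambda\tilde K(1-z+\chi))$ with $\chi(0)=0$.

\begin{corollary}
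In the i.i.d.\ model,
\[
\Phi(a,b)=\exp\Big(-\alpha\omega(b-a)-\alpha\int_{-\infty}^b\eta_{\Pi(b)-\Pi(a)}\big(\Pi(b)-\Pi(u)\big)\dx u\Big).
\]
With $s=1-\Pi(u)$, and Stieltjes integrals in $u$,
\begin{align*}
\E[e^{-\omega S^B}]&=\frac{\phi_B(\omega)}{\omega c}\int_0^1\pi(x)\int_{x-1}^x\tilde K'\big(\chi(\Pi(x)-\Pi(u))\big)\,\dx_u\Phi(u,x)\,\dx x,\\
\E[e^{-\omega D}]&=\frac1{\omega c}\int_0^1\tilde K(\chi(s))\,\dx_u\Phi(u,1)\\
&\quad+\frac1{\omega c}\int_0^1\Big[\tilde K\big(\chi(1+s)-\chi(s)\big)-\tilde K\big(\chi(1+s)-\chi(1)\big)\Big]\dx_u\Phi(u,2).
\end{align*}
\end{corollary}
\begin{proof}
Here $\Psi h(u)=\lambda-\lambda\tilde K(\int_u^{u+1}\phi_B(h)\dx\Pi)$. Substituting $y=\Pi(b)-\Pi(x)$ shows that $h_{a,b}=\omega\one_{(a,b]}+\eta_{\Pi(b)-\Pi(a)}(\Pi(b)-\Pi(\cdot))$, and likewise for $h_b$ with $\eta_\infty$. Write each difference in Theorem \ref{thm:lst} as an integral of $\dx_u\Phi$ and average over the batch. For $S^B$, one customer is at $x$ and all others lie in $(u,x)$. For $D$, the first integral covers the batches with all customers in $(u,1)$, and the second covers the remaining batches.
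\end{proof}

The means involve only the explicit function $r$, so no equation remains to be solved.

\begin{corollary}\label{cor:means}
In the general model with $\E[Y^2]<\infty$, and with $\mu$ as in \eqref{eq:v},
\begin{align}
\E[S^B|W]&=\frac1c\sum_{j=1}^K\Big\{m(X_j,X_{j+1}]\,W_{X_j}(r_{X_j+1})+\frac{\mu(X_j,X_j+1)-\mu(X_{j+1},X_j+1)}2\Big\},\label{eq:meanS}\\
\E[D|W]&=\frac1c\Big\{m(0,X_1]\,W_0(r_1)+\int_{X_1}^1W_u(r_2)\,m(\dx u)+\frac{\mu(X_1,2)-\mu(X_1,1)}2\Big\}.\label{eq:meanD}
\end{align}
\end{corollary}
\begin{proof}
Insert the expansions of Lemma \ref{lem:moments} in the finite sums \eqref{eq:lstS} and \eqref{eq:lstD}, and take the coefficient of $-\omega$. For $D$ the $\mu$-terms telescope, and $\mu(0,1)=\mu(1,2)$.
\end{proof}

\section{Solving the integral equation}\label{sec:eq}
In Sections \ref{sec:eq}--\ref{sec:D} we consider the i.i.d.\ model with $\E[K^2],\E[B^2]<\infty$. The calculations rest on the following product identity.

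\begin{lemma}\label{lem:product}
For $a\le x\le y$ and all $s\in\R$,
\[
r_{x,y}(s)\,r_{a,y}(s)=\one_{(x,y]}(s)+\rho\int_x^yr_{u-1,u}(s)\big[r_{x,u}(s)+r_{a,u}(s)\big]\Pi(\dx u).
\]
\end{lemma}
\begin{proof}
Fix $s$. The function $u\mapsto r_u(s)$ is zero for $u<s$ and jumps to $1$ at $u=s$. By \eqref{eq:rprime}, its continuous part has density $\rho\,r_{u-1,u}(s)$ with respect to $\Pi$. Apply the product rule to $u\mapsto r_{x,u}(s)r_{a,u}(s)$ on $[x,y]$. The product vanishes at $u=x$, and its continuous part gives the integral. It has a jump only if $s\in(x,y]$. In that case both factors equal $r_u(s)$, so the jump is $1$.
\end{proof}

Write $q(u)=\rho\pi(u)+1-\rho$, so that $m(\dx u)=c\,q(u)\dx u$. On the unrolled circle, the equation of Engels et al.\ (2025, Section 4.3) reads, for $x\le y<x+1$,
\begin{equation}\label{eq:fK}
\begin{aligned}
q(y)f_K(x,y)&=\rho\int_x^yq(u)\big[\pi(y)f_K(x,u)+\pi(x)f_K(y-1,u)\big]\dx u\\
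&\quad+\rho\frac{\E[K(K-1)]}{\E[K]}\pi(x)\pi(y)\int_x^yq(u)\dx u .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:fK}
For every density $\pi$, equation \eqref{eq:fK} is solved by
\[
f_K(x,y)=\rho\frac{\E[K(K-1)]}{\E[K]}\,\frac{\pi(x)\pi(y)}{q(y)}\int_{-\infty}^yr_{x,y}(s)\,r_{y-1,y}(s)\,q(s)\,\dx s .
\]
\end{proposition}
\begin{proof}
Call the integral $G(x,y)$. Take $a=y-1$ in Lemma \ref{lem:product} and integrate against $q(s)\dx s$. This yields
\[
G(x,y)=\int_x^yq(u)\dx u+\rho\int_x^y\pi(u)\big[G(x,u)+G(y-1,u)\big]\dx u .
\]
Multiplying by $\rho\,\pi(x)\pi(y)\E[K(K-1)]/\E[K]$ gives \eqref{eq:fK}.
\end{proof}

This solution is non-negative and bounded by a multiple of $\pi(x)$. It thus lies in the class in which Engels et al.\ (2025, Proposition 4) prove uniqueness.

The same identity evaluates the squared integrals that occur in \eqref{eq:v}. For $d\ge0$, put
\[
g_d(z)=r(z)-r(z-d),\qquad J_d(z)=\int_{z-1}^zg_d(y)\dx y=\frac{g_d(z)-\one_{[0,d)}(z)}\rho,\qquad N(d)=\int g_d(z)^2\dx z .
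\]

\begin{lemma}\label{lem:N}
For $0\le d\le1$,
\[
N(d)=d+\frac{\rho d^2}{1-\rho},\qquad N(1+d)-N(d)=\frac{1+2d}{1-\rho}-\frac{2(e^{\rho d}-1)}\rho .
\]
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:product} with uniform $\Pi$, $a=x=0$ and $y=d\ge0$, and integrate over $s$. This gives $N(d)=d+2\rho\int_0^d\int g_1g_t\,\dx z\,\dx t$. Up to sign, $g_1-g_t$ is a translate of $g_{|1-t|}$, so $2\int g_1g_t\,\dx z=N(1)+N(t)-N(|1-t|)$. Therefore
\begin{equation}\label{eq:Node}
N'(d)=1+\rho\big[N(1)+N(d)-N(|1-d|)\big].
\end{equation}
On $[0,1]$ it follows that $N'(d)+N'(1-d)$ is constant. Hence $N(d)-N(1-d)$ is affine, and its values at $0$ and $1$ show that it equals $(2d-1)N(1)$. Now \eqref{eq:Node} gives $N(d)=d+\rho d^2N(1)$, and $d=1$ gives $N(1)=1/(1-\rho)$.

By \eqref{eq:Node} again, $\psi(d)=N(1+d)-N(d)$ satisfies $\psi'=\rho\psi+\rho(1-2d)/(1-\rho)$ with $\psi(0)=1/(1-\rho)$. The stated function is the solution of this equation.
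\end{proof}

\section{Batch sojourn time}\label{sec:S}
Let $M$ be the maximum of $K$ independent uniform variables on $[0,1]$. It has density $\tilde K'$ and mean $\E[K/(K+1)]$. Define
\[
\beta=\frac{\E[B^2]}{\E[B]},\qquad\kappa=\frac{\E[B]\E[K(K-1)]}{\E[K]},
\]
\[
\Delta(\pi)=\int_0^1\!\int_u^{u+1}\tilde K\big(\Pi(x)-\Pi(u)\big)\dx x\,\dx u-\E\Big[\frac1{K+1}\Big].
\]
The points $\Pi(X_j)$ are uniform on the circle, so their law is rotation invariant. In Appendix \ref{app:S} we use this to remove $\pi$ from the variance terms of \eqref{eq:meanS}, with the following result.

\begin{theorem}\label{thm:S}
In the i.i.d.\ model with $\E[K^2],\E[B^2]<\infty$, for every density $\pi$,
\begin{equation}\label{eq:S}
\begin{aligned}
\E[S^B]&=\frac{\alpha+\rho^2\beta+\kappa}{1-\rho}\,\E\Big[\frac K{K+1}\Big]+\frac{\rho\beta}2+\frac{e^\rho-1}\lambda\\
&\quad-\Big(\E[B]+\frac\kappa\rho\Big)\big(\E[e^{\rho M}]-1\big)-\alpha(1-\rho)\Delta(\pi).
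\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
For uniform $\pi$ we have $\Delta(\pi)=0$, and we are in the case of Engels et al.\ (2023). The double integral in $\Delta(\pi)$ already occurs in Engels et al.\ (2025, Section 5), next to a triple integral of $f_K$. Comparison with \eqref{eq:S} shows that this triple integral equals
\[
\kappa\,\E\Big[\frac M{1-\rho}-\frac{e^{\rho M}-1}\rho\Big]
\]
for every $\pi$, although $f_K$ itself depends on $\pi$.
\end{remark}

\begin{example}
For $K\equiv1$ we have $\kappa=\Delta(\pi)=0$, and \eqref{eq:S} reduces to the known value $\E[B]+(\alpha+\rho\beta)/(2(1-\rho))$.
\end{example}

\section{Time to delivery}\label{sec:D}
The depot breaks the rotation invariance, so $\pi$ enters $\E[D]$ in more places. All of them are collected in a single integral of a function that does not depend on $\pi$. The proof is in Appendix \ref{app:D}.

\begin{theorem}\label{thm:D}
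Under the assumptions of Theorem \ref{thm:S},
\begin{align*}
\E[D]&=\frac{\alpha}{2(1-\rho)}+\frac{\rho\beta}{1-\rho}\Big(\frac12+\E\Big[\frac K{K+1}\Big]\Big)-\beta\big(\E[e^{\rho M}]-1\big)+\frac{e^\rho-1}\lambda\\
&\quad+\int_0^1\big[\rho\pi(u)+1-\rho\big]F\big(1-\Pi(u)\big)\dx u,
\end{align*}
where
\begin{align*}
F(s)&=\frac{\alpha(1-\tilde K(s))}{1-\rho}+\Big(1-\frac{\tilde K'(s)}{\E[K]}\Big)\frac{r(1+s)-e^\rho}\lambda\\
&\quad+\frac{\rho\kappa}2\sum_{n=0}^\infty\E\big[J_{1+M}(s+n)^2-J_M(s+n)^2\big].
\end{align*}
The series converges geometrically.
\end{theorem}

\section{Limiting behaviour}\label{sec:HT}
We return to the general model and assume $\E[Y^2]<\infty$. Fix $\alpha$ and the batch law, and let $\lambda\uparrow1/\E[Y]$. Put $\varepsilon=1-\rho$ and $\delta=\E[Y^2]/\E[Y]$. In this limit the solution of \eqref{eq:volterra} varies slowly, and the equation reduces to a Riccati equation.

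\begin{lemma}\label{lem:HT}
Fix $\omega>0$ and $a\le b$, and let $d=\Pi(b)-\Pi(a)$. If $h$ solves \eqref{eq:volterra} with $\theta=\varepsilon\omega\one_{(a,b]}$, then
\[
\lim_{\rho\uparrow1}\int h(u)\,\dx u=\frac1\delta\log(1+\delta\omega d).
\]
\end{lemma}
\begin{proof}
Below, $C$ denotes constants that do not depend on $\varepsilon$. Let $Q$ be as in \eqref{eq:Q}, and define
\begin{gather*}
\bar h(u)=\int_u^{u+1}h\,\dx\Pi,\qquad \sigma(u)^2=\int_u^{u+1}\big(h-\bar h(u)\big)^2\dx\Pi,\\
H(u)=\varepsilon\omega\one_{(a-1,b]}(u)+\bar h(u)+\bar h(u+1).
\end{gather*}
Since $0\le h-\theta\le\bar h$, we have $h\le H(u)$ on $(u,u+1]$.

\textbf{Part (i): bounds.} The function $r_{b-1,b}$ is at most $e$ on $(b-1,b]$, and elsewhere it equals $Ar_{b-1,b}\le\rho\sup r_{b-1,b}$. So it is bounded by $e$. Covering $(a,b]$ by unit intervals gives $h,H\le C\varepsilon$. By \eqref{eq:fubini}, $\int h\,\dx\Pi\le\int R\theta\,\dx\Pi=\omega d$, and hence $\int H\,\dx\Pi+\int H\,\dx u\le C$. Thus
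\begin{equation}\label{eq:H}
\int H^2\dx\Pi+\int H^2\dx u\le C\varepsilon,\qquad 0\le Q\le\tfrac12\delta H^2 .
\end{equation}
Moreover,
\[
\int\sigma^2\dx\Pi=\int(h^2-\bar h^2)\dx\Pi\le\int\big(h^2-(h-\theta)^2\big)\dx\Pi\le2\int\theta h\,\dx\Pi\le C\varepsilon^2 .
\]
The Cauchy-Schwarz inequality then gives $\int H\sigma\,\dx\Pi\le C\varepsilon^{3/2}$.

\textbf{Part (ii): approximation of $Q$.} Define
\[
y(u)=\int_u^\infty(h-\bar h)\,\dx\Pi=\int_u^{u+1}\big[1+\Pi(u)-\Pi(x)\big]h(x)\,\Pi(\dx x),
\]
where the second form follows from Fubini's theorem. It shows that $y\ge0$, $y(-\infty)=0$ and $|2y-\bar h|\le\sigma$. As $\lambda\E[Y^2]=\rho\delta$, at each point $u$ we can write
\[
Q-\delta y\bar h=\lambda\E\big[\zeta(W_u(h))-\tfrac12W_u(h)^2\big]+\tfrac\lambda2\E\big[W_u(h)^2-Y^2\bar h^2\big]+\tfrac\delta2\bar h\,(\rho\bar h-2y).
\]
We bound the absolute values of the three terms, using $W_u(h)\le YH$.
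\begin{itemize}
\item Since $|\zeta(x)-x^2/2|\le x^2\min(1,x)$, the first is at most $\lambda\E[Y^2\min(1,C\varepsilon Y)]H^2$.
\item For the second we split on $\{Y\le t\}$ and use $\lambda\E[W_u(|h-\bar h(u)|)]\le\sigma(u)$. This gives the bound $tH\sigma+\lambda\E[Y^2;Y>t]H^2$.
\item The third is at most $\delta H(\sigma+\varepsilon H)$.
\end{itemize}
With $t=\varepsilon^{-1/4}$, Part (i) yields
\begin{equation}\label{eq:err}
\int|Q-\delta y\bar h|\,\dx\Pi=o(\varepsilon).
\end{equation}

\textbf{Part (iii): integration.} By \eqref{eq:volterra}, $h-\bar h=\theta-\varepsilon\bar h-Q$. The last two terms are $O(\varepsilon^2)$ and vanish to the right of $b$, so $y(a)=\varepsilon\omega d+O(\varepsilon^2)$. On $(-\infty,a]$ we have
\[
\dx y=\big[(\varepsilon+\delta y)\bar h+(Q-\delta y\bar h)\big]\dx\Pi .
\]
Divide by $\varepsilon+\delta y\ge\varepsilon$, integrate, and use \eqref{eq:err}:
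\[
\frac1\delta\log\Big(1+\frac{\delta y(a)}\varepsilon\Big)=\int_{-\infty}^a\bar h\,\dx\Pi+o(1)=\int h\,\dx\Pi+o(1).
\]
Finally, $h=\theta+Ah-Q$, together with \eqref{eq:fubini} and \eqref{eq:H}, gives $\int h\,\dx u=\rho\int h\,\dx\Pi+O(\varepsilon)$.
\end{proof}

\begin{theorem}\label{thm:HT}
Consider the general model with $\E[Y^2]<\infty$. Let $\Gamma$ be gamma distributed with shape $1+\alpha/\delta$ and scale $\delta$, let $U$ be uniform on $[0,1]$, and let $\Gamma$, $U$ and $W$ be independent. As $\rho\uparrow1$,
\[
(1-\rho)S^B\overset d\to\Gamma\cdot\max_{1\le j\le K}\big[(\Pi(X_j)-U)\bmod1\big],\qquad(1-\rho)D\overset d\to\Gamma\cdot\big(1-\Pi(X_1)+U\big).
\]
In the i.i.d.\ model, $\delta=\beta+\kappa$ and the limits are $\Gamma M$ and $\Gamma(M+U)$, with $\Gamma$, $M$ and $U$ independent.
\end{theorem}
\begin{proof}
Replace $\omega$ by $\varepsilon\omega$ in Theorem \ref{thm:lst}, so that the denominator becomes $\omega\alpha$. The exponential factors tend to $1$, because $h_b\le\varepsilon\omega r_b\le\varepsilon\omega e^2$ on $[b-2,b]$. By Lemma \ref{lem:HT}, for $a\le a'\le b$,
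\[
\frac{\Phi(a',b)-\Phi(a,b)}{\omega\alpha}\to\int_{\Pi(b)-\Pi(a')}^{\Pi(b)-\Pi(a)}(1+\delta\omega z)^{-1-\alpha/\delta}\dx z ,
\]
and the integrand is $\E[e^{-\omega z\Gamma}]$. In \eqref{eq:lstD} the ranges of integration join to form $[1-\Pi(X_1),2-\Pi(X_1)]$. In \eqref{eq:lstS} they are $[1-\gamma_j,1]$, where $\gamma_j=\Pi(X_{j+1})-\Pi(X_j)$. Splitting according to the arc that contains $U$ shows that, for bounded $f$,
\begin{equation}\label{eq:gaps}
\sum_{j=1}^K\int_{1-\gamma_j}^1f(z)\dx z=\E\Big[f\Big(\max_j\big[(\Pi(X_j)-U)\bmod1\big]\Big)\,\Big|\,W\Big].
\end{equation}
So the conditional LSTs converge to those of the stated limits, and bounded convergence removes the conditioning. In the i.i.d.\ model, both the maximum in \eqref{eq:gaps} and $1-\Pi(X_1)$ are distributed as $M$.
\end{proof}

\begin{remark}
In the i.i.d.\ model $\E[\Gamma]=\alpha+\beta+\kappa$. The means of the two limit laws thus agree with the heavy-traffic limits of the means in Engels et al.\ (2025, Section 7.2).
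\end{remark}

\section{Warehouse application}\label{sec:storage}
Theorem \ref{thm:S} reduces the choice of a storage policy to the maximisation of $\Delta(\pi)$, which involves neither the load nor the service times. Moving products to other shelves replaces $\pi$ by a rearrangement, that is, a density whose level sets $\{\pi>t\}$ have the same lengths. Let $\pi^*$ be the rearrangement that is a non-increasing function of the distance, along the circle, to a fixed point. This is the \emph{organ-pipe} arrangement: the fastest movers are stored together, with ever slower movers on both sides. Such arrangements are known to be optimal in certain carousel models; see Seshadri et al.\ (1993).

We use the rearrangement inequality of Baernstein and Taylor (1976) on the circle. For non-negative integrable $f,g$ and bounded non-increasing $k\ge0$, it states that
\begin{equation}\label{eq:BT}
\int_0^1\!\!\int_0^1f(u)g(x)k(\operatorname{dist}(u,x))\,\dx x\,\dx u\le\int_0^1\!\!\int_0^1f^*(u)g^*(x)k(\operatorname{dist}(u,x))\,\dx x\,\dx u .
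\end{equation}

\begin{theorem}\label{thm:storage}
Under the assumptions of Theorem \ref{thm:S}, fix $\lambda$, $\alpha$ and the laws of $K$ and $B$. Write $\E_\pi$ for expectation under the density $\pi$, and $\E_{\rm unif}$ for the uniform case.
\begin{enumerate}
\item[(i)] For every $\pi$,
\[
0\le\E_{\rm unif}[S^B]-\E_\pi[S^B]\le\alpha(1-\rho)\Big(\E\Big[\frac K{K+1}\Big]-\frac12\Big)\le\frac{(1-\rho)^2}2\,\E_{\rm unif}[S^B].
\]
The second inequality is sharp. If $\mathbb P(K>1)>0$, the first is strict unless $\pi=1$ almost everywhere.
\item[(ii)] For every $\pi$, we have $\E_{\pi^*}[S^B]\le\E_\pi[S^B]$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:S}, the difference in (i) equals $\alpha(1-\rho)\Delta(\pi)$. Let $p_\ell(u)=\Pi(u+\ell/2)-\Pi(u-\ell/2)$. Then
\[
\Delta(\pi)=\int_0^1\Big[\int_0^1\tilde K(p_\ell(u))\dx u-\tilde K(\ell)\Big]\dx\ell,\qquad\int_0^1p_\ell(u)\dx u=\ell .
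\]
Jensen's inequality gives $\Delta(\pi)\ge0$. If $\mathbb P(K>1)>0$, then $\tilde K$ is strictly convex. Equality then forces $p_\ell(u)=\ell$ for all $\ell$ and $u$, so $\pi$ is uniform. From $\tilde K(z)\le z$ we get $\Delta(\pi)\le\frac12-\E[1/(K+1)]=\E[M]-\frac12$.

For sharpness, let $\pi$ be uniform on an arc of length $\ell_0$, and take two independent uniform points on the circle. With probability $(1-\ell_0)^2$ both miss the arc, and the $\pi$-mass from the first point to the second is then $0$ or $1$ with equal probability. Otherwise this mass is uniform on $[0,1]$. So $\Delta(\pi)=(1-\ell_0)^2(\E[M]-\frac12)$, and we let $\ell_0\downarrow0$. The last inequality in (i) follows from $\E[M]-\frac12\le\frac12\E[M]$ and the bound $\E_{\rm unif}[S^B]\ge c\,\E[M]$, which is noted at the end of Appendix \ref{app:S}.

For (ii), let $\hat p_\ell$ be the function $p_\ell$ belonging to $\pi^*$. Apply \eqref{eq:BT} with $f=\one\{p_\ell>t\}$, $g=\pi$ and $k=\one_{[0,\ell/2]}$. This gives
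\[
\int_0^1(p_\ell-t)^+\dx u=\int_0^1f\cdot(p_\ell-t)\,\dx u\le\int_0^1f^*\cdot(\hat p_\ell-t)\,\dx u\le\int_0^1(\hat p_\ell-t)^+\dx u .
\]
Since $\tilde K(z)=\tilde K'(0)z+\int_0^1\tilde K''(t)(z-t)^+\dx t$ with $\tilde K''\ge0$, we conclude that $\Delta(\pi)\le\Delta(\pi^*)$.
\end{proof}

\begin{example}
Suppose that a tour takes $\alpha=600$ seconds of walking, that every order has $15$ items, and that $\rho=0.8$. No location density lowers the mean batch sojourn time by more than $600\cdot0.2\cdot\frac7{16}=52.5$ seconds relative to random storage, and the relative gain is at most $2\%$. Bounds of this kind account for the small differences at high loads that Engels et al.\ (2025) found numerically.
\end{example}

\section{Conclusion}
Under exhaustive service on a circle, the distributions of both batch delays are determined by one scalar Volterra equation, also when the locations and service times within a batch are dependent. The transforms still require the solution of this nonlinear equation, which successive substitution approximates at rate $\rho^n$. Given finite second moments, the means and the heavy-traffic laws are explicit. In the i.i.d.\ model, the closed form of $\E[S^B]$ settles the storage problem for that criterion. We have not determined the best storage policy for $\E[D]$, or for dependent locations. Theorem \ref{thm:D} and Corollary \ref{cor:means} supply explicit objective functions for these two problems.

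\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item A. Baernstein and B.A. Taylor (1976). Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Mathematical Journal} 43, 245--268.
\item O. Boxma, J. Ivanovs, K. Kosi\'nski and M. Mandjes (2011). L\'evy-driven polling systems and continuous-state branching processes. \emph{Stochastic Systems} 1, 411--436.
\item E.G. Coffman and E.N. Gilbert (1986). A continuous polling system with constant service times. \emph{IEEE Transactions on Information Theory} 32, 584--591.
\item I. Eliazar (2003). The snowblower problem. \emph{Queueing Systems} 45.
\item I. Eliazar (2005). From polling to snowplowing. \emph{Queueing Systems} 51.
\item T. Engels, I. Adan, O. Boxma and J. Resing (2023). Batch sojourn and delivery times in polling systems on a circle. Preprint.
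\item T. Engels, I. Adan, O. Boxma and J. Resing (2025). Polling on a circle with non-uniform batch arrivals. arXiv:2503.04448.
\item S.W. Fuhrmann and R.B. Cooper (1985). Application of decomposition principle in M/G/1 vacation model to two continuum cyclic queueing models. \emph{AT\&T Technical Journal} 64.
\item J.P. van der Gaast, I.J.B.F. Adan and R.B.M. de Koster (2017). The analysis of batch sojourn-times in polling systems. \emph{Queueing Systems} 85. arXiv:1607.03345.
\item D.P. Kroese (1997). Heavy traffic analysis for continuous polling models. \emph{Journal of Applied Probability} 34.
\item D.P. Kroese and V. Schmidt (1992). A continuous polling system with general service times. \emph{Annals of Applied Probability} 2.
\item H. Levy and M. Sidi (1991). Polling systems with simultaneous arrivals. \emph{IEEE Transactions on Communications} 39.
\item R.D. van der Mei (2001). Polling systems with simultaneous batch arrivals. \emph{Stochastic Models} 17, 271--292.
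\item J.A.C. Resing (1993). Polling systems and multitype branching processes. \emph{Queueing Systems} 13, 409--426.
\item S. Seshadri, D. Rotem and A. Segev (1993). Optimal arrangements of cartridges in carousel type mass storage systems. Working paper IS-97-27, Stern School of Business, New York University.
\end{list}

\appendix
\section{Proof of Theorem \ref{thm:S}}\label{app:S}
In the i.i.d.\ model,
\[
\lambda\E[W_u(h)^2]=\rho\beta\int_u^{u+1}h^2\dx\Pi+\rho\kappa\Big(\int_u^{u+1}h\,\dx\Pi\Big)^2 .
\]
With $d=\Pi(b)-\Pi(a)$, we have $r_{a,b}=g_d(\Pi(b)-\Pi(\cdot))$ outside a $\Pi$-null set. So \eqref{eq:v} and \eqref{eq:fubini} give $v(a,b)=\tilde v(\Pi(b),d)$, where
\begin{equation}\label{eq:viid}
\tilde v(z,d)=\rho\beta c\,N(d)+\rho\kappa\int J_d\big(z-\Pi(u)\big)^2m(\dx u).
\end{equation}
This function has period $1$ in $z$.

Let $L(u)$ be the largest $X_j$ in $(u,u+1]$. For fixed $u$, the values $\Pi(X_j)-\Pi(u)$ of the customers in $(u,u+1]$ form a uniform sample of size $K$. In particular, $\Pi(L(u))-\Pi(u)$ is distributed as $M$. We split the expectation of \eqref{eq:meanS} into three parts.

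\textbf{Part (i): the work of the batch itself.} By periodicity, the terms containing $W$ add up to $c^{-1}\int_0^1W_u(r_{L(u)})m(\dx u)$. Given $K$ and the sample maximum $M$, the other $K-1$ values are uniform on $[0,M]$. Since $r(z)=e^{\rho z}$ on $[0,1]$, the expectation $\E[W_u(r_{L(u)})]$ equals, for every $u$,
\[
I_1=\E[B]\Big(1+\int_0^1\tilde K''(z)\frac{e^{\rho z}-1}\rho\dx z\Big)=\frac{e^\rho-1}\lambda-\E[B]\big(\E[e^{\rho M}]-1\big).
\]
The second form follows by partial integration.

\textbf{Part (ii): the squared means.} As $m$ has no atoms, the terms $m(\cdot,\cdot]^2$ add up to $c^{-1}\int_0^1m(u,L(u)]\,m(\dx u)$. Their expectation is
\[
I_2=\frac1c\int_0^1\!\int_u^{u+1}\big[1-\tilde K(\Pi(x)-\Pi(u))\big]m(\dx x)\,m(\dx u).
\]
Expand both measures using $m(\dx x)=c[\rho\,\Pi(\dx x)+(1-\rho)\dx x]$. In each of the three terms that contain $\Pi(\dx x)$ or $\Pi(\dx u)$, integration over that variable around the circle gives $\int_0^1(1-\tilde K(z))\dx z=\E[M]$. In the fourth term the double integral is $\E[M]-\Delta(\pi)$. Hence
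\[
I_2=c\,\E[M]-\alpha(1-\rho)\Delta(\pi).
\]

\textbf{Part (iii): the variances.} With $\gamma_j=\Pi(X_{j+1})-\Pi(X_j)$, what remains is
\[
I_3=\frac1{2c}\E\sum_{j=1}^K\big[\tilde v(\Pi(X_j),1)-\tilde v(\Pi(X_j),1-\gamma_j)\big].
\]
Rotate all points $\Pi(X_j)$ by the same independent uniform amount. This changes neither the law of the point set nor its spacings. We may therefore replace $\tilde v(\cdot,d)$ by its average over a period,
\[
\bar v(d)=\int_0^1\tilde v(z,d)\dx z=\rho\beta c\,N(d)+\rho\kappa c\int J_d(z)^2\dx z .
\]
The last equality follows by cutting the integral in \eqref{eq:viid} into periods and using $m(0,1]=c$. Note that $\pi$ has disappeared.

For $d\le1$ we have $g_d(z)=e^{\rho z}$ on $[0,d)$, so $\rho^2\int J_d^2\,\dx z=N(d)-2(e^{\rho d}-1)/\rho+d$. Lemma \ref{lem:N} now yields
\[
\frac{\bar v'(d)}{2c}=\frac{\rho\beta}2+\frac{(\rho^2\beta+\kappa)d}{1-\rho}-\kappa\,\frac{e^{\rho d}-1}\rho .
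\]
By \eqref{eq:gaps} with $f=\bar v'$, we have $I_3=\E[\bar v'(M)]/(2c)$. The sum $I_1+I_2+I_3$ is \eqref{eq:S}.

Finally, $I_1\ge0$, and $I_3\ge0$ because $e^{\rho d}-1\le\rho d/(1-\rho)$ on $[0,1]$. Hence $\E_{\rm unif}[S^B]\ge c\,\E[M]$. \qed

\section{Proof of Theorem \ref{thm:D}}\label{app:D}
We split the expectation of \eqref{eq:meanD} in the same way. For $u\in(0,1)$ write $s=1-\Pi(u)$. Recall that $m(\dx u)=c\,q(u)\dx u$ and that $1-\Pi(X_1)$ is distributed as $M$.

\textbf{Part (i): the work of the batch itself.} The terms containing $W$ equal
\[
\int_0^1\big[W_u(r_2)-\one\{X_1>u\}W_u(r_{1,2})\big]q(u)\,\dx u .
\]
Here $\E[W_u(r_2)]=Ar_2(u)/\lambda=(r(1+s)-1)/\lambda$. By \eqref{eq:rprime},
\[
\E\big[\one\{X_1>u\}W_u(r_{1,2})\big]=\E[B]\tilde K'(s)\int_0^s\big[r(1+z)-r(z)\big]\dx z=\frac{\tilde K'(s)}{\E[K]}\cdot\frac{r(1+s)-e^\rho}\lambda .
\]
This accounts for $(e^\rho-1)/\lambda$ and for the second term of $F$.

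\textbf{Part (ii): the squared means.} Since $m(X_1,2]=m(X_1,1]+c$, these terms equal $c/2+m(X_1,1]$. Their expectation is $c/2+c\int_0^1(1-\tilde K(s))q(u)\dx u$. This accounts for $\alpha/(2(1-\rho))$ and for the first term of $F$.

\textbf{Part (iii): the variances.} It remains to evaluate $\E[\tilde v(2,1+M)-\tilde v(1,M)]/(2c)$. By \eqref{eq:viid} and Lemma \ref{lem:N}, the part containing $\beta$ is
\[
\frac{\rho\beta}2\E\big[N(1+M)-N(M)\big]=\frac{\rho\beta}{1-\rho}\Big(\frac12+\E[M]\Big)-\beta\big(\E[e^{\rho M}]-1\big).
\]
For the part containing $\kappa$, we cut the integral in \eqref{eq:viid} into periods. Since $J_d$ vanishes on $(-\infty,0]$, for integer $z$ this integral equals
\[
c\int_0^1\sum_{n\ge0}J_d(s+n)^2\,q(u)\,\dx u .
\]
This gives the last term of $F$. For $d\le2$ we have $0\le J_d\le J_2$, and $J_2$ decays geometrically because $g_2$ does. So the series converges geometrically. \qed

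\end{document}
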